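\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\SD}{SD}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{On the price of removing the Rician bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimates of the amplitude of a Rician signal are biased, and many corrections have been proposed in magnetic resonance imaging, polarimetry and wireless communications. We determine how far any correction can go. For $n$ observations with unknown noise level $\alpha$, let $B_n(V)$ be the least worst-case bias, in units of $\alpha$, of an estimator whose standard deviation never exceeds $V\alpha$. We prove that $B_1(V)=\sqrt{\pi/2}$ for $V\ge1$ and that, as $V\to\infty$,
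\[
B_2(V)\sim\beta_{1/2}\sqrt{\frac{\pi}{\log\log V}},\qquad
B_n(V)\sim\frac{\beta^\circ}{2}\sqrt{\frac{\pi}{n\log V}}\quad(n\ge3),
\]
where $\beta_{1/2}$ is a Bernstein constant and $\beta^\circ$ is a constrained one. A small bias is thus unattainable with one observation, costs a doubly exponential variance with two, and costs an exponential variance with three or more. For fixed $V$ and large $n$, we show that $B_n(V)$ has exact order $n^{-1/8}(\log n)^{-3/8}$. As an application, we find the minimax rate for the mean signal of an image region with spatially varying noise.
\end{abstract}

\section{Introduction}

A Rician observation is the modulus of a constant signal corrupted by circular Gaussian noise. Let
\[
Z_l=\eta+\alpha(N_l+\ii N_l'),\qquad X_l=|Z_l|,\qquad l=1,\dots,n,
\]
with independent standard normal variables $N_l,N_l'$. Each $X_l$ has the density
\begin{equation}\label{dens}
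\frac{y}{\alpha^2}\exp\left(-\frac{y^2+\eta^2}{2\alpha^2}\right)I_0\left(\frac{\eta y}{\alpha^2}\right),\qquad y>0,
\end{equation}
where $I_0$ is the modified Bessel function. Only $X=(X_1,\dots,X_n)$ is recorded. The amplitude $\eta\ge0$ and the noise level $\alpha>0$ are both unknown.

The model goes back to Rice \cite{rice}. Its best known difficulty is that noise inflates the modulus, so that weak signals are overestimated. Frequentist remedies have been developed in polarimetry by Simmons and Stewart \cite{simmons}, and in imaging by Gudbjartsson and Patz \cite{gud} and by Koay and Basser \cite{koay}. Talukdar and Lawing \cite{talukdar} compared the moment and maximum likelihood estimators.

Bayesian estimators were considered by Lauwers et al.\ \cite{lauwers} and by Achire, Ramos and Ramos \cite{achire}. The latter authors proved that the Jeffreys posterior is proper for $n>2$. They also reported, with simulations displayed for $\eta/\alpha=3$, that its estimates are nearly unbiased from $n=10$ onwards. Since the ratio $\eta/\alpha$ is not known in practice, this raises a basic question. Can any estimator be nearly unbiased at all signal-to-noise ratios, and at what cost?

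The available answers are qualitative. Tisdall, Lockhart and Atkins \cite{tisdall}, working with the complex average of repeated measurements, concluded that the bias cannot be removed completely with bounded variance. Doss and Sethuraman \cite{doss} showed in general that, when no unbiased estimator exists, the variance must diverge as the bias tends to zero; see also Liu and Brown \cite{liu}. Quantitative trade-offs for other models are given by Low \cite{low} and by Derumigny and Schmidt-Hieber \cite{der}. The closest quantitative work is that of Lepski, Nemirovski and Spokoiny \cite{lepski} and of Cai and Low \cite{cai}, who estimate averages of absolute values of Gaussian means with known variance. To our knowledge, it was not known for (\ref{dens}) with unknown $\alpha$ whether the bias can be made uniformly small at a fixed sample size.

Here we answer the question for every fixed $n$, with exact asymptotic constants. For an estimator $T=T(X)$ put
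\[
\Bias(T)=\sup_{\alpha,\eta}\frac{|E_{\alpha,\eta}T-\eta|}{\alpha},\qquad
\SD(T)=\sup_{\alpha,\eta}\frac{(\Var_{\alpha,\eta}T)^{1/2}}{\alpha},
\]
and let
\[
B_n(V)=\inf\{\Bias(T):\SD(T)\le V\}.
\]
With one observation, nothing improves on the uncorrected modulus. With two, every bias $\varepsilon>0$ is attainable, but the standard deviation must be about $\exp\exp(c/\varepsilon^2)$. A third observation removes one of the two exponentials, and further observations only change the constant in the exponent. We also find the exact order of $B_n(V)$ for large $n$, and we show that the gap between two and three observations reappears in the ordinary mean squared error when an image region is averaged.

Two ideas are borrowed. The link between bias and best approximation comes from \cite{lepski,cai}. The combination of convex duality with complex analysis follows Polyanskiy and Wu \cite{pw}. What is specific to the Rician model is the description of the mean functions that remain available after the phases are lost, and the scaling limits that give the constants.

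Section 2 sets up the estimators. Section 3 states the main theorem, and Section 4 treats large samples. Section 5 gives the application to imaging, and Section 6 concludes. The proofs of the theorems are in the appendices.

\section{Classical Approach}

We first compute the bias of the simplest estimator and of its equivariant corrections. Throughout, $Z=(Z_1,\dots,Z_n)$ and
\[
x=\frac{n\eta^2}{2\alpha^2},\qquad S=\frac{|Z|^2}{2},\qquad U=\frac{X}{|X|},\qquad
W=\frac{|Z_1+\dots+Z_n|^2}{n|Z|^2}\in[0,1].
\]
The variables $S$ and $U$ are observed, whereas $W$ depends on the phases. We write $E_0$ for expectation at $\eta=0$, $\alpha=1$. There $S$ is $\mathrm{Gamma}(n)$ and independent of the uniform direction $Z/|Z|$, and $W$ is $\mathrm{Beta}(1,n-1)$ if $n\ge2$.

\subsection{Root Mean Square Estimator}

The estimator $T_0=(2S/n)^{1/2}$ is an $n^{-1/2}$-Lipschitz function of $Z$. Hence $\SD(T_0)\le1$, by the Gaussian Poincar\'e inequality. Its bias is $\alpha\sqrt{2/n}\,b(x)$, where $b(x)=E\sqrt{S/\alpha^2}-\sqrt x$. We combine
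\[
\sqrt y=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-py})p^{-3/2}\,dp
\quad\text{with}\quad
Ee^{-pS/\alpha^2}=(1+p)^{-n}e^{-xp/(1+p)}
\]
and substitute $t=p/(1+p)$. The constant terms cancel, leaving
\begin{equation}\label{b}
b(x)=\frac1{2\sqrt\pi}\int_0^\infty e^{-tx}q(t)\,t^{-3/2}\,dt,\qquad q(t)=1-(1-t)_+^{n-1/2}.
\end{equation}
In particular $b$ decreases to zero. Note that $0\le q(t)\le nt$, and that $q(t)=1$ for $t\ge1$.

\subsection{Equivariant Corrections}

Let $g$ be an integrable function of $Z/|Z|$ that is unchanged when all $Z_l$ are multiplied by a common phase. For $\alpha=1$, the likelihood ratio with respect to $\eta=0$, averaged over that phase, is
\begin{equation}\label{lr}
e^{-x}\sum_{j\ge0}\frac{(xSW)^j}{j!^2}.
\end{equation}
Put $a=n+\frac12$ and $\gamma=\Gamma(a)/\Gamma(n)$, and let $(a)_j$ be the rising factorial. Integrating out $S$ gives $E_{\alpha,\eta}[\sqrt S\,g]=\alpha\,m_g(x)$, where
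\begin{equation}\label{mean}
m_g(x)=\gamma E_0[g\,K_a(x,W)],\qquad K_a(x,w)=e^{-x}\sum_{j\ge0}\frac{(a)_j}{j!^2}(xw)^j.
\end{equation}
The choice $g=1$ shows that $b(x)=\gamma-\sqrt x+O(x)$ as $x\to0$. Differentiation gives
\begin{equation}\label{slope}
m_g'(0)-\frac{m_g(0)}{2n}=\frac{\gamma a}{n}E_0[g\,(nW-1)].
\end{equation}

For $g=g(U)$, the estimator $T_0(1-g)$ has bias $\alpha\sqrt{2/n}\,\{b(x)-m_g(x)\}$. The Hunt--Stein argument reduces lower bounds to estimators of this form.

\begin{proposition}\label{hs}
If $\Bias(T)\le B$ and $\SD(T)\le V$, there is a function $g(U)$ with $E_0g^2\le C_n(1+B+V)^2$ and $\sqrt{2/n}\,\sup_{x\ge0}|b(x)-m_g(x)|\le B$.
\end{proposition}

\begin{proof}
Let $D=T_0-T$, so that $E_{\alpha,\eta}D^2\le C_n(1+B+V)^2\alpha^2$. The averages
\[
D_R(y)=\frac1{2R}\int_{-R}^Re^{-s}D(e^sy)\,ds
\]
satisfy the same bound, and $\Bias(T_0-D_R)\le B$. Along a sequence $R\to\infty$ they converge weakly in $L^2_{\rm loc}((0,\infty)^n)$. Being bounded in every $L^2(P_{\alpha,\eta})$, they converge weakly there too, so both bounds pass to the limit. For each $c>0$, the difference $D_R(cy)/c-D_R(y)$ has norm $O(1/R)$. The limit is therefore homogeneous of degree one, that is, almost everywhere equal to $T_0\,g(U)$ for some $g$.
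\end{proof}

\section{Bias and Variance Analysis}

The main theorem involves two constants from approximation theory.

\begin{definition}
For $s\in\{\frac12,1\}$ let
\[
\beta_s=\inf_F\,\sup_{r\in\R}\big||r|^s-F(r)\big|,
\]
where $F$ ranges over the entire functions of exponential type at most one. Let $\beta^\circ$ be the same infimum for $s=1$ under the additional constraint $F''(0)=0$.
\end{definition}

Bernstein proved that $0<\beta_s<\infty$, and that the best uniform approximation of $|r|^s$ on $[-1,1]$ by polynomials of degree $k$ has error asymptotic to $\beta_sk^{-s}$ (see \cite{lubinsky}). Clearly $\beta^\circ\ge\beta_1=0.2801\ldots$, and the proof of Proposition \ref{const} shows that $\beta^\circ$ is finite.

\begin{theorem}\label{main}
The least worst-case bias behaves as follows.
\begin{itemize}
\item[i)] If $n=1$, then $B_1(V)=\sqrt{\pi/2}$ for every $V\ge1$.
\item[ii)] If $n=2$, then
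\[
\lim_{V\to\infty}B_2(V)\sqrt{\log\log V}=\beta_{1/2}\sqrt\pi.
\]
\item[iii)] If $n\ge3$, then
\[
\lim_{V\to\infty}B_n(V)\sqrt{\log V}=\frac{\beta^\circ}{2}\sqrt{\frac\pi n}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix A.
\end{proof}

Inverting these relations gives the price of a prescribed bias.

\begin{corollary}
Let $V_n(\varepsilon)=\inf\{\SD(T):\Bias(T)\le\varepsilon\}$. As $\varepsilon\to0$,
\[
\log\log V_2(\varepsilon)\sim\frac{\pi\beta_{1/2}^2}{\varepsilon^2},\qquad
\log V_n(\varepsilon)\sim\frac{\pi(\beta^\circ)^2}{4n\varepsilon^2}\quad(n\ge3).
\]
\end{corollary}

The difference between items ii) and iii) comes from two symmetries. At $\eta=0$ the phases are uniform and independent of $X$, so $E_0[W\mid U]=1/n$. By (\ref{slope}), every observable $g$ satisfies
\begin{equation}\label{c1}
m_g'(0)=m_g(0)/(2n).
\end{equation}
This is the source of the constraint in $\beta^\circ$. For $n\ge3$ nothing else is lost: Proposition \ref{emul} shows that a smooth function of the hidden variable $W$ whose mean function obeys (\ref{c1}) can be replaced by a function of $U$.

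For $n=2$, changing the sign of $Z_2$ shows in addition that
\begin{equation}\label{c2}
(U,W)\text{ and }(U,1-W)\text{ have the same law at }\eta=0.
\end{equation}
After a fractional integration, $m_g$ is then $e^{-x/2}$ times an even function of $x$. This leads to the borderline weight $e^{-|x|/2}$ of weighted approximation, for which errors are known to decay only logarithmically in the degree \cite{freud}. That explains the second logarithm, although our proof does not use \cite{freud}.

\section{Large Samples}

We now hold the standard deviation at a fixed multiple of the noise level and let $n$ grow. The symbol $\asymp$ means that the ratio of the two sides stays between positive constants.

\begin{theorem}\label{large}
For every fixed $V>0$,
\[
B_n(V)\asymp n^{-1/8}(\log n)^{-3/8}\qquad(n\to\infty).
\]
Moreover, there are absolute constants $c,C>0$ such that, for large $n$, every estimator satisfies
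\begin{equation}\label{every}
\Bias(T)\ge c\,n^{-1/8}(\log n)^{-3/8}-C\,n^{-1/5}\SD(T).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

Inequality (\ref{every}) covers the moment estimator, the maximum likelihood estimator and the Bayes estimators under any prior. It does not contradict the simulations of \cite{achire}. It shows that the small bias seen there cannot be made uniform at a fast rate by any choice of prior. The optimal order is attained by an explicit modification of the moment estimator, given in (\ref{hybrid}).

\section{Application}

Bias matters most when many estimates are averaged, because averaging reduces only the variance. Consider an image region of $N$ voxels, each measured $n$ times, with all observations independent. Voxel $j$ has amplitude $\eta_j\ge0$ and noise level $\alpha_j\in[\alpha_-,\alpha_+]$, where $0<\alpha_-<\alpha_+$ are known. The minimax error for the mean signal is
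\[
R_{N,n}=\inf_T\ \sup_{(\alpha_j,\eta_j)_{j\le N}}\Big\{E\Big(T-\frac1N\sum_{j=1}^N\eta_j\Big)^2\Big\}^{1/2},
\]
where $T$ is an arbitrary function of all $Nn$ magnitudes.

\begin{theorem}\label{roi}
For fixed $n$, $\alpha_-$ and $\alpha_+$, as $N\to\infty$,
\[
R_{N,1}\asymp1,\qquad R_{N,2}\asymp(\log\log N)^{-1/2},\qquad R_{N,n}\asymp(\log N)^{-1/2}\quad(n\ge3).
\]
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

With three images, the rate is the one found by Cai and Low \cite{cai} for Gaussian data with known variance. With two images, an error $\varepsilon$ requires a number of voxels that is doubly exponential in $\varepsilon^{-2}$. This holds however short the interval $[\alpha_-,\alpha_+]$ is.

\section{Conclusions}

The Rician bias can be made uniformly small, without knowledge of the noise level, exactly when $n\ge2$. Theorem \ref{main} gives the asymptotic cost for each such $n$, and Theorems \ref{large} and \ref{roi} give the optimal orders for large samples and for large regions.

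Some questions remain. The estimators behind Theorem \ref{main} are obtained by duality, and we have no closed form for them. We have not evaluated $\beta^\circ$, nor the constants in Theorems \ref{large} and \ref{roi}. It would also be useful to treat the noncentral chi laws of multi-coil imaging.

\appendix

\section{Proof of Theorem \ref{main}}

We begin with three propositions. Norms of signed measures are total variation norms. The constants $C$ never depend on the large parameter $L$. They may depend on $n$ and, unless stated otherwise, on an auxiliary number $\delta$. For harmonic measure and the two-constants and three-lines theorems see \cite{ransford}; for spherical harmonics see \cite{dai}.

For $a\ge1$, let $\cT$ multiply the $j$th Taylor coefficient of an entire function by $(a)_j/j!$. This operator is continuous for locally uniform convergence, commutes with dilations, and preserves parity and exponential type. We have
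\begin{equation}\label{T}
K_a(x,w)=e^{-x}\,\cT(e^{wx}),\qquad \cT^{-1}\psi(x)=E\psi(Yx),
\end{equation}
where $Y$ is $\mathrm{Beta}(1,a-1)$, and $Y=1$ if $a=1$.

\begin{proposition}\label{growth}
Fix $a\ge1$. Along a sequence $L\to\infty$, let $m_L(x)=\int_{[0,1]}K_a(x,w)\,d\mu_L(w)$ with $\|\mu_L\|\le Ce^L$. Assume either
\begin{itemize}
\item[(a)] $\tau=8L/\pi$, or
\item[(b)] $\tau=\pi^{-1}\log L$, and $\mu_L$ is invariant under $w\mapsto1-w$.
\end{itemize}
Suppose that $|m_L(x)|\le C$ and $|m_L(x)-m_L(0)|\le C(\tau^{-1/2}+\sqrt x)$ for $x\ge0$. Then a subsequence of
\[
F_L(z)=\sqrt\tau\,\{m_L(z/\tau)-m_L(0)\}
\]
converges locally uniformly to an entire function $F$. In case (a), $r\mapsto F(r^2)$ has exponential type at most one. In case (b), $F$ is even and has exponential type at most one.
\end{proposition}

\begin{proof}
We drop the index from $m_L$ and $\mu_L$.

(a) For small $z$, termwise integration of $\int_0^\infty e^{-r}m(-zr)\,dr$ gives
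\begin{equation}\label{Lam}
\Lambda(z):=\sum_{k\ge1}m^{(k)}(0)(-z)^k=(1-z)^{a-1}\int\{1-z(1-w)\}^{-a}\,d\mu(w)-m(0).
\end{equation}
Thus $\Lambda$ extends analytically to $\C\setminus[1,\infty)$. For $\re z<0$, analytic continuation from small negative $z$ gives $\Lambda(z)=-z^{-1}\int_0^\infty e^{x/z}\{m(x)-m(0)\}\,dx$. Hence
\begin{equation}\label{left}
|\Lambda(z)|\le C\frac{|z|}{|\re z|}\left(\tau^{-1/2}+\min\Big\{1,\frac{|z|}{|\re z|^{1/2}}\Big\}\right),\qquad\re z<0.
\end{equation}

Fix a small $\delta>0$, and put $z=\sin\zeta$ with $-1/\tau\le\re\zeta\le\pi/2-\delta$. On the left edge of this strip, $|z|/|\re z|\le C\tau|\zeta|$, and the bracket in (\ref{left}) is at most $C\sqrt\tau|\zeta|$. So $\sqrt\tau|\Lambda(\sin\zeta)|\le C|2+\tau\zeta|^2$ there. The set $\{\sin\zeta:|\re\zeta|\le\pi/2-\delta\}$ is star-shaped about $0$ and has positive distance from $1$. Therefore (\ref{Lam}) gives $|\Lambda(\sin\zeta)|\le Ce^{L+a|\im\zeta|}$ in the whole strip.

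Apply the three-lines theorem to $\sqrt\tau\,e^{\zeta^2}\Lambda(\sin\zeta)/(2+\tau\zeta)^2$, and use (\ref{left}) directly when $\re z\le-1/(2\tau)$. Since $L/\tau=\pi/8$, we obtain, locally uniformly in $u\in\C$,
\[
\limsup_{L\to\infty}\sqrt\tau\,|\Lambda(u/\tau)|\le C(2+|u|)^2\exp\Big(\frac{|u|}{4-8\delta/\pi}\Big).
\]
Now $\sqrt\tau\Lambda(u/\tau)=\sum_kF_L^{(k)}(0)(-u)^k$. Cauchy's estimates on $|u|=1$ give $|F_L^{(k)}(0)|\le C$ for all $k$, so the $F_L$ form a normal family. For a limit $F$, the series $\sum_kF^{(k)}(0)(-u)^k$ is entire of type at most $1/4$, because $\delta$ is arbitrary. So $|F^{(k)}(0)|\le C_\varepsilon(1+\varepsilon)^{2k}/(4^kk!)$ for each $\varepsilon>0$. It follows that $|F(r^2)|\le C_\varepsilon I_0((1+\varepsilon)|r|)\le C_\varepsilon e^{(1+\varepsilon)|r|}$.

(b) The function $p(x)=\int e^{x(w-1/2)}\,d\mu(w)$ is even and entire, and $m=e^{-x}\cT(e^{x/2}p)$. By (\ref{T}), $p(x)=E[e^{(Y-1/2)x}m(Yx)]$. Put $P_L(z)=\sqrt\tau\{p(z/\tau)-p(0)\}$ and $R=L\tau$. For large $L$, the hypotheses give
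\[
|P_L(z)|\le C(1+|z|^{1/2})e^{|z|/(2\tau)}\quad(z\in\R),\qquad |P_L(z)|\le e^{2L}\quad(|z|=R).
\]
In the upper half-disc of radius $R$, the harmonic function $\re z-\frac2\pi\im(z\log(z/R))$ equals $|z|$ on the diameter and is nonnegative on the arc. The maximum principle yields
\[
\log\Big|\frac{P_L(z)}{z+\ii}\Big|\le C+\frac1{2\tau}\Big\{\re z-\frac2\pi\im\Big(z\log\frac zR\Big)\Big\}+\frac{4L}\pi\arg\frac{R+z}{R-z}.
\]
As $\log R\sim\pi\tau$, the right side tends to $C+\im z$, uniformly on bounded sets. By evenness the $P_L$ form a normal family on $\C$, and their limits are even and of type at most one. Finally, $p(0)=m(0)$ is bounded and $e^{z/\tau}=1+O(1/\tau)$, so $F_L-\cT P_L\to0$ locally uniformly.
\end{proof}

The next proposition recovers the effect of the lost phases. Call a real $f\in C^\infty[0,1]$ \emph{admissible} if either $n=2$ and $f(w)=f(1-w)$, or $n\ge3$ and $E_0[f(W)(nW-1)]=0$. We write $m_f$ for (\ref{mean}) with $g=f(W)$.

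\begin{proposition}\label{emul}
There is an integer $k=k(n)$ such that for every admissible $f$ there is a function $g(U)$ with $m_g=m_f$ and $\SD(T_0\,g)\le C\|f\|_{C^k}$.
\end{proposition}

\begin{proof}
Let $\mathbf e=(1,\dots,1)/\sqrt n$. On the unit sphere of $\C^n$, expand the even function $f(W)$ as $\sum_jf_j$, where $f_j$ is a spherical harmonic of degree $2j$. If $k$ is large enough, then $\|f_j\|_\infty\le C\|f\|_{C^k}(1+j)^{-n-3}$. By the Funk--Hecke formula, for a harmonic $H$ of degree $2j$ the mean $E_{\alpha,\eta}[\sqrt S\,H(Z/|Z|)]$ is $H(\mathbf e)$ times a factor that does not depend on $H$.

We claim that whenever $f_j(\mathbf e)\ne0$ there is a real harmonic $H_j$ of degree $2j$, depending only on $U$, with
\begin{equation}\label{Hj}
H_j(\mathbf e)=1,\qquad\|H_j\|_\infty\le C(1+j)^{n/2}.
\end{equation}
Granting this, put $g=\sum_jf_j(\mathbf e)H_j$. Then $m_g=m_f$, and $\|g\|_{C^1}\le C\|f\|_{C^k}$ by Bernstein's inequality $\|\nabla H_j\|_\infty\le2j\|H_j\|_\infty$. So $T_0\,g$ is a $C\|f\|_{C^k}$-Lipschitz function of $Z$, and the Poincar\'e inequality finishes the proof.

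To prove the claim, put $y_l=|z_l|^2$. On functions of the $y_l$ the Laplacian is $4\sum_l\partial_ly_l\partial_l$. With $\mathrm P_j$ the Legendre polynomial,
\[
Q_j=\sum_{l=0}^j(-1)^l\binom jl^2y_1^{j-l}y_2^l=(y_1+y_2)^j\,\mathrm P_j\Big(\frac{y_1-y_2}{y_1+y_2}\Big)
\]
is harmonic, and $|\mathrm P_j(0)|\asymp(1+j)^{-1/2}$ for even $j$.

Let $n=2$. Writing $Q_j$ in the coordinates $(z_1\pm z_2)/\sqrt2$ shows that $\mathrm P_j(2W-1)$ is a harmonic of degree $2j$. The expansion of $f(W)$ is therefore its Legendre series, whose odd terms vanish by symmetry. For even $j$ take $H_j=Q_j/Q_j(\mathbf e)$.

Let $n\ge3$. The zonal harmonic of degree two with pole $\mathbf e$, averaged over the common phase, is a multiple of $nW-1$. Hence $f_1(\mathbf e)=0$. For even $j$ we have $Q_j(\mathbf e)\ne0$. For odd $j\ge3$, the polynomial $(2jy_3-y_1-y_2)Q_{j-1}$ is harmonic by the product rule, and it does not vanish at $\mathbf e$. It remains only to obtain the bound in (\ref{Hj}) for large $j$.

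Choose real $d_1,\dots,d_n$, taking at least three distinct values, with $\sum d_l=0$ and $\sum d_l^2=n$. Put
\[
\widetilde H_j(z)=\frac1{(2\pi)^n}\int_{[0,2\pi]^n}\Big\{\frac1{\sqrt n}\sum_l(1+\ii d_l)\re(e^{\ii\phi_l}z_l)\Big\}^{2j}d\phi.
\]
This polynomial depends only on the $|z_l|$. It is harmonic because $\sum(1+\ii d_l)^2=0$, and Bessel's inequality bounds it by one on the sphere. At $z=\mathbf e$ the integrand has modulus one only if $(\cos\phi_l)_l$ is a vector of signs in the span of $\mathbf e$ and $(d_l)_l$. Since the $d_l$ take at least three values, all the signs must agree. Laplace's method at these two points of the torus gives
\[
j^{n/2}\widetilde H_j(\mathbf e)\longrightarrow\frac2{(2\pi)^n}\prod_l\Big(\frac{\pi n}{1+\ii d_l}\Big)^{1/2}\ne0.
\]
So $H_j=\re\{\widetilde H_j/\widetilde H_j(\mathbf e)\}$ satisfies (\ref{Hj}) for large $j$.
\end{proof}

\begin{proposition}\label{const}
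Let $s\in\{\frac12,1\}$, and let $\nu$ be an even signed measure on $\R$ with $\|\nu\|\le1$. Suppose that $\cF\nu(\xi):=\int\cos(\xi r)\,d\nu(r)$ equals $c\xi^2$ on $(-1,1)$, with $c=0$ if $s=\frac12$. Then
\[
\frac1{2\sqrt\pi}\int_0^\infty\Big(\int e^{-t|r|^{2s}}d\nu(r)\Big)t^{-3/2}\,dt\le
\begin{cases}\beta_{1/2},&s=\frac12,\\ \beta^\circ,&s=1.\end{cases}
\]
\end{proposition}

\begin{proof}
Write $e^{-t|r|^{2s}}=\int\cos(\xi r)p_t(\xi)\,d\xi$, with $p_t$ a Cauchy or Gaussian density. By scaling, $(2\sqrt\pi)^{-1}\int_0^\infty p_t(\xi)t^{-3/2}dt=c_s|\xi|^{-1-s}$ for a constant $c_s$. Thus $|r|^s=c_s\int(1-\cos\xi r)|\xi|^{-1-s}d\xi$. By Fubini's theorem, the left side of the claim is $c_s\int\cF\nu(\xi)|\xi|^{-1-s}d\xi$.

Choose an even $\chi\in C_c^\infty(-1,1)$, equal to one near $0$, with $\int\chi(\xi)|\xi|^{1-s}d\xi=0$. The left side then equals $\int R\,d\nu$, where
\[
R(r)=c_s\int(1-\chi(\xi))\cos(\xi r)|\xi|^{-1-s}\,d\xi
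\]
is bounded. The function $F_0(r)=|r|^s+R(r)$ is a constant plus $c_s\int\chi(\xi)(1-\cos\xi r)|\xi|^{-1-s}d\xi$. So it is entire of type at most one, and $F_0''(0)=0$.

Let $F$ be any function allowed in the definition of the relevant constant, with finite error. Then $F_1=F_0-F$ is bounded on $\R$, and its spectrum lies in $[-1,1]$ by the Paley--Wiener theorem. Take a Schwartz function $\psi$ with $\psi(0)=1$ and spectrum in $[-1,1]$. The Schwartz function $F_\varepsilon(r)=F_1((1-2\varepsilon)r)\psi(\varepsilon r)$ has its spectrum inside $(-1,1)$, so $\int F_\varepsilon\,d\nu=-cF_\varepsilon''(0)$. Letting $\varepsilon\to0$ gives $\int F_1\,d\nu=-cF_1''(0)=0$. Hence
\[
\int R\,d\nu=\int(R-F_1)\,d\nu\le\sup_r\big||r|^s-F(r)\big|.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of item i).}
For $n=1$ the function $g$ in Proposition \ref{hs} is a constant, and $m_g(x)=g\,\{b(x)+\sqrt x\}$. A finite bias forces $g=0$. Thus $\Bias(T)\ge\sqrt2\,b(0)=\sqrt{\pi/2}$, and $T_0$ attains this value.

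\medskip
For the rest of this appendix let $a=n+\frac12$ and $L=\log V$, and put
\[
(\tau,\beta)=(\pi^{-1}\log L,\ \beta_{1/2})\ \text{ if }n=2,\qquad(\tau,\beta)=(8L/\pi,\ \beta^\circ)\ \text{ if }n\ge3.
\]
Items ii) and iii) both state that $\sqrt{n\tau/2}\,B_n(V)\to\beta$.

\medskip
\noindent\textbf{Proof of the lower bounds in items ii) and iii).}
Suppose that $\sqrt{n\tau/2}\,B_n(V)\to\beta'<\infty$ along a sequence. Proposition \ref{hs} gives functions $g_L(U)$ with $E_0|g_L|\le Ce^L$ whose mean functions $m_L$ satisfy $\limsup\sqrt\tau\|b-m_L\|_\infty\le\beta'$. Put $\mu_L(dw)=\gamma E_0[g_L;W\in dw]$. For $n=2$ this measure is symmetric, by (\ref{c2}).

Since $b$ is bounded and $b(x)=\gamma-\sqrt x+O(x)$, Proposition \ref{growth} applies. Along a subsequence, $F_L\to F$ and $\sqrt\tau\{b(0)-m_L(0)\}$ has a limit $c$. Consequently
\[
|c-F(z)-\sqrt z|\le\beta'\qquad(z\ge0).
\]
If $n=2$, then $c-F$ is even and of type at most one, so $\beta'\ge\beta_{1/2}$. If $n\ge3$, then (\ref{c1}) gives $F_L'(0)=\tau^{-1/2}m_L(0)/(2n)\to0$. So $c-F(r^2)$ has type at most one and zero second derivative at the origin, and $\beta'\ge\beta^\circ$.

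\medskip
\noindent\textbf{The dual problem.}
Consider the functions $m_f$ for which $f$ is admissible, vanishes near $w=1$, and has $\|f\|_{C^k}\le c_nV$. They form a symmetric convex subset of $C_0[0,\infty)$. Let $d$ be its distance from $b$. If $c_n$ is small enough, Proposition \ref{emul} gives $B_n(V)\le\sqrt{2/n}\,d$ for $V\ge2$. It remains to prove that $\limsup\sqrt\tau\,d\le\beta$. We work along a sequence attaining this upper limit and pass to subsequences freely.

By the Hahn--Banach theorem, there is a signed measure $G=G_L$ on $[0,\infty)$ with $\|G\|\le1$ such that $\int b\,dG\ge d+|\int m_f\,dG|$ for all these $f$. Put $\widehat G(t)=\int e^{-tx}dG(x)$. By (\ref{b}),
\begin{equation}\label{dual1}
d\le\frac1{2\sqrt\pi}\int_0^\infty\widehat G(t)q(t)t^{-3/2}\,dt.
\end{equation}
By homogeneity, every admissible $f$ vanishing near $1$ satisfies
\begin{equation}\label{dual2}
\Big|\int m_f\,dG\Big|\le C\|f\|_{C^k}/V.
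\end{equation}

We shall use the following smoothing remark twice. Suppose that each derivative of a function $A$ is bounded on an open interval, uniformly in $V$, and that $|\int\varphi A|\le C\|\varphi\|_{C^k}/V$ for all test functions $\varphi$ on that interval. Then, for any $\delta>0$, we have $|A|\le V^{\delta-1}$ on any compact subinterval once $V$ is large. Indeed, a mollifier of width $\varepsilon$ and order $r$ gives $|A|\le C_r(\varepsilon^r+\varepsilon^{-k-1}/V)$, and we may take $\varepsilon=V^{-1/(r+k+1)}$ with $r$ large.

\medskip
\noindent\textbf{Proof of the upper bound in item iii).}
Fix $0<\delta<1/4$. For $\varphi\in C_c^\infty(\delta/2,1-\delta/2)$ put
\[
f(w)=\frac{\Gamma(n-1)}{\Gamma(a-1)}(1-w)^{2-n}\int\varphi(t)(1-t)^{1-a}(1-t-w)_+^{a-2}\,dt.
\]
This function is smooth, vanishes near $1$, and has $\|f\|_{C^k}\le C\|\varphi\|_{C^k}$. A beta integral gives $\gamma(a)_jE_0[f(W)W^j]=j!\int\varphi(t)(1-t)^jdt$. Hence
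\[
m_f(x)=\int\varphi(t)e^{-tx}\,dt.
\]
By (\ref{slope}), $f$ is admissible exactly when $\int\varphi\ell=0$, where $\ell(t)=t+1/(2n)$.

Fix a test function $\varphi_0$ with $\int\varphi_0\ell=1$. Put $c_L=\int\varphi_0\widehat G$ and $A=\widehat G-c_L\ell$. Applying (\ref{dual2}) with $\varphi-(\int\varphi\ell)\varphi_0$ gives $|\int\varphi A|\le C\|\varphi\|_{C^k}/V$ for every $\varphi$. So $|A|\le e^{-(1-\delta)L}$ on $I=[\delta,1-\delta]$ for large $L$. In the right half-plane, $|A|\le\sqrt2\,\big|1+|c_L|\ell\big|$. Let $\omega$ be the harmonic measure of $I$ in $\{\re t>0\}\setminus I$, extended by $1$ on $I$. The two-constants theorem gives
\begin{equation}\label{two}
|\widehat G(t)-c_L\ell(t)|\le\sqrt2\,\{1+|c_L|\ell(t)\}\,e^{-(1-\delta)L\omega(t)},\qquad t>0.
\end{equation}

We need two facts about $\omega$. First, as a function of $z=1/t$ it extends harmonically to the unit disc by odd reflection. So $t\omega(t)$ has a limit $\kappa_\delta$ as $t\to\infty$, which is positive by Hopf's lemma, and $t\omega(t)$ is bounded below on $[\delta,\infty)$. As $\delta\downarrow0$, $\omega$ increases to $\frac2\pi\re\arcsin z$, the harmonic measure of the ray $[1,\infty)$ in the right half of the $z$-plane. Thus $\kappa_\delta\uparrow2/\pi$. Second, comparison with the segment $[\delta,2\delta]$ and scaling give $\omega(t)\ge c_0t/\delta$ for $0<t\le\delta$, with $c_0>0$ absolute.

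Take $t=\varepsilon L$ in (\ref{two}), with $\varepsilon$ so small that $\sqrt2\,e^{-(1-\delta)L\omega(t)}\le1/2$ for large $L$. Since $|\widehat G|\le1$, we get $|c_L|\ell(\varepsilon L)\le3$. So $c_L=O(1/L)$.

Put $\tau_\delta=4(1-\delta)\kappa_\delta L$, and let $\nu_L$ be the symmetrized image of $G$ under $x\mapsto\sqrt{\tau_\delta x}$. Along a subsequence, $\nu_L\to\nu$ in the weak-$*$ sense and $\tau_\delta c_L\to c$. Then $\widehat G(\tau_\delta t)\to\int e^{-tr^2}d\nu$, and (\ref{two}) becomes
\[
\Big|\frac1{\sqrt{\pi t}}\int_0^\infty\Big\{\cF\nu(\xi)-\frac{c\xi^2}2\Big\}e^{-\xi^2/(4t)}\,d\xi\Big|
=\Big|\int e^{-tr^2}d\nu-ct\Big|\le C(1+t)e^{-1/(4t)}.
\]
It follows that $p\mapsto\int_0^1\{\cF\nu(\xi)-c\xi^2/2\}e^{p(1-\xi^2)}d\xi$ is bounded as $p\to+\infty$. This is an entire function of exponential type. It is also bounded on the closed left half-plane and tends to zero as $p\to-\infty$. By the Phragm\'en--Lindel\"of and Liouville theorems it vanishes. Hence $\cF\nu(\xi)=c\xi^2/2$ on $(-1,1)$.

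Now multiply (\ref{dual1}) by $\sqrt{\tau_\delta}$. By (\ref{two}) and the bounds on $\omega$, the range $t\le1$ contributes at most
\[
C_n\sqrt L\int_0^\delta e^{-c_0Lt/(2\delta)}t^{-1/2}\,dt+o(1)\le C_n'\sqrt\delta+o(1),
\]
with $C_n'$ independent of $\delta$. In the range $t\ge1$, replace $t$ by $\tau_\delta t$. By (\ref{two}), $|\widehat G(\tau_\delta t)|\le C\min(1,t)$ for $t\ge1/\tau_\delta$, so dominated convergence applies. Proposition \ref{const} gives $\limsup\sqrt{\tau_\delta}\,d\le\beta^\circ+C_n'\sqrt\delta$. As $\delta\to0$ we have $\tau_\delta/\tau\to1$, and item iii) follows.

\medskip
\noindent\textbf{Proof of the upper bound in item ii).}
Now $a=5/2$, and $W$ is uniform under $E_0$. Let $\vartheta=x\,d/dx$. Checking on monomials gives
\[
\cT\psi(x)=\frac{(\vartheta+\frac12)(\vartheta+\frac32)}{\sqrt\pi\,\Gamma(\frac52)}\int_0^1\frac{\psi(xu)}{\sqrt{u(1-u)}}\,du.
\]
We use this formula to extend $\cT$ to functions on $(0,\infty)$. It yields
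\begin{equation}\label{Tb}
|\cT\psi(x)|\le C\max_{0\le j\le2}\ \sup_{0<u\le x}|\vartheta^j\psi(u)|.
\end{equation}
Put $D(w)=\int K_a(x,w)\,dG(x)$. By (\ref{T}) and (\ref{Tb}), $D$ is analytic for $\re w<1$, and $|D(w)|\le C(1+|w|/\sigma)^2$ when $\re w\le1-\sigma$ and $0<\sigma\le1$. Let $h(w)=D(w)+D(1-w)$. For $\varphi\in C_c^\infty(0,1)$, apply (\ref{dual2}) with $f(w)=\varphi(w)+\varphi(1-w)$. This gives $|\int\varphi h|\le C\|\varphi\|_{C^k}/V$, so $|h|\le e^{-L/2}$ on $[\frac14,\frac34]$ for large $L$.

In the strip $0<\re w<1$, the harmonic measure of $[\frac14,\frac34]$ at $u+\ii y$ is at least a constant times $\sin(\pi u)e^{-\pi|y|}$. For $y=0$ this follows from Hopf's lemma, and the maximum principle extends it to both half-strips. Take $\sigma=\tau^{-2}$ and rescale this estimate to the strip $\sigma<\re w<1-\sigma$. There $\sigma^2h(w)/(1+w)^2$ is bounded, and we apply the two-constants theorem to it. Fix $0<\delta<1$ and put $\tau_\delta=(1-\delta)\tau$. For large $L$, both $L\sigma$ and $Le^{-\pi\tau_\delta/(1-2\sigma)}$ exceed $L^{\delta/2}$. We conclude that
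\begin{equation}\label{hsmall}
|h(w)|\le\tau^{-2}\quad\text{for }w\in[\tfrac12,1-2\sigma]\text{ and for }w=\tfrac12+\ii y,\ |y|\le\tau_\delta.
\end{equation}

Next we bound $\widehat G$. For $s>0$ let $p_s(y)=s/\{\pi(s^2+y^2)\}$. Let $\chi\in C_c^\infty(-1,1)$ be even, with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. For $x>0$,
\[
e^{-sx}=\int\chi(y/\tau_\delta)p_s(y)\cos(xy)\,dy+R_s(x),
\]
where $R_s$ is the same integral with $1-\chi$ in place of $\chi$. The operator $\vartheta$ acts on the coefficient of $\cos(xy)$ as $-(1+y\partial_y)$, and $|(y\partial_y)^jp_s|\le Cp_s$ for $j\le2$. Thus $|\vartheta^jR_s|\le Cs/\tau$ for $j\le2$. By (\ref{Tb}),
\[
D(\tfrac12-s)=\frac12\int\chi(y/\tau_\delta)p_s(y)h(\tfrac12+\ii y)\,dy+O(s/\tau).
\]
Together with (\ref{hsmall}) and $D(w)=h(w)-D(1-w)$, this gives $|D(w)|\le C(1+|w|)/\tau$ for all real $w\le1-2\sigma$. By (\ref{T}), $\widehat G(t)=E\,D((1-t)Y)$. Therefore
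\begin{equation}\label{Gs}
|\widehat G(t)|\le C(1+t)/\tau\qquad(t\ge2\sigma).
\end{equation}

Let $\nu_L$ be the symmetrized image of $G$ under $x\mapsto\tau_\delta x$, and pass to a weak-$*$ limit $\nu$. Let $F$ be an even Schwartz function with compact spectrum in $(-1,1)$. Then $P(z)=EF(Yz)$ has the form $\int\cos(\xi z)\,d\varrho(\xi)$, with $\varrho$ a finite signed measure on $(-1,1)$. By (\ref{hsmall}),
\[
\int e^{-x}\,\cT\big(e^{x/2}P(\tau_\delta x)\big)\,dG(x)=\frac12\int h(\tfrac12+\ii\tau_\delta\xi)\,d\varrho(\xi)\longrightarrow0.
\]
We have $\cT P=F$, and the functions $\vartheta^jP(z)=E(\vartheta^jF)(Yz)$ vanish at infinity. By (\ref{Tb}), the integrand on the left differs from $e^{-x}F(\tau_\delta x)$ by at most
\[
C\max_{j\le2}\ \sup_{u>0}\ u(1+u)e^{-u/2}|(\vartheta^jP)(\tau_\delta u)|=o(1).
\]
Also $(1-e^{-x})F(\tau_\delta x)\to0$ uniformly. Hence $\int F\,d\nu=0$, which means that $\cF\nu=0$ on $(-1,1)$.

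Finally, multiply (\ref{dual1}) by $\sqrt{\tau_\delta}$. By (\ref{Gs}), the range $t\le1$ contributes $O(\sqrt\tau(\sqrt\sigma+1/\tau))=o(1)$. In the range $t\ge1$, replace $t$ by $\tau_\delta t$; then (\ref{Gs}) gives the dominating function $C\min(1,t)t^{-3/2}$. Proposition \ref{const} yields $\limsup\sqrt{\tau_\delta}\,d\le\beta_{1/2}$. Letting $\delta\to0$ completes the proof of Theorem \ref{main}.\qed

\section{Proof of Theorem \ref{large}}

By Bernstein's theorem, quoted in Section 3, the best approximation of $\theta^{1/4}$ on $[0,M]$ by polynomials of degree $k$ has error $\asymp M^{1/4}k^{-1/2}$. Constants in this appendix do not depend on $n$.

\medskip
\noindent\textbf{Proof of the lower bound.}
Take $\eta^2=2\lambda$ and $\alpha^2=1-\lambda$ with $\lambda$ small. At $\lambda=0$ the variable $X_1^2/2$ is standard exponential, and the Laguerre polynomials $\mathrm L_j$ are an orthonormal basis for its law. Their generating function and the Laplace transform in Section 2.1 give $E_\lambda\mathrm L_j(X_1^2/2)=\lambda^j\mathrm L_j(1)$. Here $\mathrm L_1(1)=0$ and $\mathrm L_2(1)=-\frac12$. The likelihood ratios $\rho_\lambda$ of the sample with respect to $\lambda=0$ are bounded, and Parseval's identity gives
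\[
E_0[\rho_\lambda\rho_{\lambda'}]=\big\{1+\tfrac14(\lambda\lambda')^2+O((\lambda\lambda')^3)\big\}^n.
\]
Put $\theta=\sqrt n\lambda^2/2$, $M=\frac14\sqrt{\log n}$ and $k=\lceil\log n\rceil$. For $\theta,\theta'\in[0,M]$ the last display equals
\[
e^{\theta\theta'}+O(n^{-2/5})=\sum_{j\le k}\frac{(\theta\theta')^j}{j!}+O(n^{-2/5}).
\]

By the Hahn--Banach theorem, there is a signed measure $G$ of norm one on $[0,M]$ that annihilates polynomials of degree at most $k$ and has $\int\theta^{1/4}dG\ge c(\log n)^{-3/8}$. Then $E_0(\int\rho_\lambda\,dG)^2\le Cn^{-2/5}$, and
\[
\Big|\int E_\lambda T\,dG\Big|=\Big|E_0\Big[(T-E_0T)\int\rho_\lambda\,dG\Big]\Big|\le Cn^{-1/5}\SD(T).
\]
Since $\eta=2^{3/4}n^{-1/8}\theta^{1/4}$ and $|E_\lambda T-\eta|\le\Bias(T)$, inequality (\ref{every}) follows.

\medskip
\noindent\textbf{Proof of the upper bound.}
We adapt the sample splitting and Hermite correction of \cite{lepski,cai}. Take two disjoint subsamples of size $n'=\lfloor n/2\rfloor$. On the first, let $A$ and $A_4$ be the averages of $X_l^2$ and $X_l^4$, and put
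\[
H=2A^2-A_4,\qquad\Delta=\frac{\sqrt{n'}\,H}{2A^2}.
\]
Thus $H_+^{1/4}$ is the usual moment estimator. Let $\Delta'$ be the copy of $\Delta$ computed from the second subsample.

Put $u=(4/n')^{1/8}$, $M=\sqrt{\log n}$ and $k=\lfloor c_1\log n\rfloor$, with $0<c_1<1$. Let $p$ be the best approximation of degree $k$ to $\theta^{1/4}$ on $[0,M]$. Its error is $O(M^{-3/4})$, and its coefficients in powers of $\theta/M$ are at most $C^k$ in modulus. With $\xi$ standard normal, put $p^*(z)=Ep(z+\ii\xi)$. Then $Ep^*(\theta+\xi)=p(\theta)$. Since $k\le M^2$, both $p^*(z)$ and its derivative are bounded by $C^k(1+|z|/M)^k$.

Let $\tilde p(z)$ be the value of $p^*$ at the point of $[-2M,2M]$ nearest to $z$. If $c_1$ is small, the supremum and the Lipschitz constant of $\tilde p$ are at most $n^{1/100}$. Moreover, by the Cauchy--Schwarz inequality,
\begin{equation}\label{clip}
|E\tilde p(\theta+\xi)-p(\theta)|\le C^kP(|\xi|>M)^{1/2}=O(n^{-1/5}),\qquad0\le\theta\le M.
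\end{equation}
Our estimator is
\begin{equation}\label{hybrid}
T=\begin{cases}T_1=u\sqrt A\,\tilde p(\Delta),&\Delta'\le M/2,\\ T_2=H_+^{1/4},&\Delta'>M/2.\end{cases}
\end{equation}

It is scale equivariant, so we may assume that $EX_1^2=\eta^2+2\alpha^2=1$. Put $\theta=\sqrt{n'}\eta^4/2$, so that $\eta=u\theta^{1/4}$. Each moment of $(X_1^2-1)/\alpha$ is bounded uniformly in the parameters. Since $H=A^2-(A_4-A^2)$ and $\eta^4=1-\Var X_1^2$, we have, for each fixed $r\ge1$,
\begin{equation}\label{mom}
\|A-1\|_r+\|H-\eta^4\|_r\le C_r\,\alpha\,n^{-1/2}.
\end{equation}
The inequality $|H_+^{1/4}-\eta|\le\min\{|H-\eta^4|^{1/4},\,|H-\eta^4|/\eta^3\}$ then gives
\begin{equation}\label{errs}
\|T_2-\eta\|_2\le C\alpha u(1+\theta)^{-3/4},\quad\text{while}\quad\|T_1-\eta\|_2\le u(n^{1/100}+\theta^{1/4}).
\end{equation}

Suppose that $\theta\le n^{1/10}$. Then $\eta^2=O(n^{-1/5})$ and $\alpha\asymp1$. We have $|\Delta|\le n^{3/2}$, and $P(A<\frac12)$ is smaller than any power of $1/n$. Expanding around $A=1$ and using (\ref{mom}) gives
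\[
E\Big|\Delta-\theta-\frac1{\sqrt{n'}}\sum_{l\le n'}\zeta_l\Big|=O(n^{-2/5}),\qquad\zeta_l=2(X_l^2-1)-\tfrac12(X_l^4-EX_l^4).
\]
Here $\Var\zeta_l=1+O(\eta^2)$. By the $L^1$ Berry--Esseen bound \cite{chen}, the Wasserstein distance between the laws of $\Delta$ and $\theta+\xi$ is $O(n^{-1/5})$. With (\ref{clip}), this shows that $T_1$ has bias $O(uM^{-3/4})$ for $\theta\le M$. It also gives
\begin{equation}\label{t1}
P(\Delta'>M/2)\le Cn^{-1/40}\qquad(\theta\le M/4),
\end{equation}
and $P(\Delta'\le M/2)\le Cn^{-1/10}$ for $M\le\theta\le n^{1/10}$.

If $\theta>n^{1/10}$, then $\Delta\le M/2$ forces $A>2$ or $|H-\eta^4|\ge\eta^4/2$. By (\ref{mom}) with $r=4$, this has probability at most $C\alpha^4n^{-2/5}$. As $\theta\le\sqrt n$, we conclude that
\begin{equation}\label{t2}
\theta^{1/2}P(\Delta'\le M/2)\le C\alpha^2n^{-1/20}\qquad(\theta\ge M).
\end{equation}

The choice in (\ref{hybrid}) is independent of $(T_1,T_2)$. The bias of $T_1$ is $O(\alpha uM^{-3/4})$ for $\theta\le M$, and by (\ref{errs}) the same holds for $T_2$ when $\theta\ge M/4$. Outside these ranges, (\ref{errs})--(\ref{t2}) show that each branch contributes at most $C\alpha un^{-1/40}$. Hence
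\[
\Bias(T)\le CuM^{-3/4}\le C'n^{-1/8}(\log n)^{-3/8}.
\]
The same bounds give $\SD(T)\le Cun^{1/100}$, which is below $V$ for large $n$.\qed

\section{Proof of Theorem \ref{roi}}

For the upper bounds, apply to each voxel an estimator with $\SD\le N^{1/4}$ and $\Bias\le2B_n(N^{1/4})$, and average the results. The error is at most $\alpha_+\{2B_n(N^{1/4})+N^{-1/4}\}$, and Theorem \ref{main} applies.

For the lower bounds, rescale so that $\alpha_+^2-\alpha_-^2=1$. The function $\Phi(\alpha,\eta)=E_{\alpha,\eta}T_0-\eta$ is bounded on $\Theta=[\alpha_-,\alpha_+]\times[0,\infty)$. Put
\[
d_N=\inf_{\|g\|_\infty\le N^2}\ \sup_\Theta|E_{\alpha,\eta}g(X)-\Phi(\alpha,\eta)|.
\]

\noindent\textbf{Reduction to $d_N$.}
This is the two-prior argument of \cite{lepski,pw}. The ball $\|g\|_\infty\le N^2$ is weak-$*$ compact. By the minimax theorem, there is a finitely supported signed measure $\mu$ on $\Theta$ with $\|\mu\|\le1$ and
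\[
\int\Phi\,d\mu-N^2\Big\|\int P_{\alpha,\eta}\,d\mu\Big\|\ge\frac{d_N}2.
\]
In particular $|\mu(\Theta)|\le\|\int P_{\alpha,\eta}\,d\mu\|\le C/N^2$. Complete the positive and negative parts of $\mu$ to probability measures $\pi_+$ and $\pi_-$ by adding mass at one common point. Draw the parameters of the voxels independently from $\pi_+$, or from $\pi_-$. The two laws of the data are within $O(1/N)$ in total variation, while the numbers $\int\Phi\,d\pi_\pm$ differ by at least $d_N/2-C/N^2$.

Suppose that $T$ has worst-case error $R$. Then the average of $T_0$ over the voxels, minus $T$, estimates $\int\Phi\,d\pi_\pm$ with error at most $R+CN^{-1/2}$ under each prior. The two-point inequality gives $R_{N,n}\ge c\,d_N-CN^{-1/2}$.

\medskip
\noindent\textbf{The case $n=1$.}
If $\alpha=\alpha_-$ and $\eta$ is drawn from the Rayleigh law of scale one, then $X$ has the same law as at $(\alpha_+,0)$. The means of $g$ and of $T_0$ agree in the two situations, and the means of $\eta$ differ by $\sqrt{\pi/2}$. So $d_N\ge\frac12\sqrt{\pi/2}$.

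\medskip
\noindent\textbf{The case $n\ge2$.}
Given $g$, let $\tilde g$ be its conditional expectation given $Z$ after independent circular Gaussian noise of level $\alpha_-$ has been added to each $Z_l$. Then $\tilde g$ depends only on $X$, it is bounded by $N^2$, and $E_{\sqrt v,\eta}\tilde g=E_{\alpha(v),\eta}g$ with $\alpha(v)^2=\alpha_-^2+v$. For $x\ge0$ and $0<v<1$, put $\eta(v,x)=\{2v(1-v)x/n\}^{1/2}$, and define
\begin{align*}
m(x)&=\int_0^1e^{-vx}v^{n-2}\,E_{\sqrt v,\,\eta(v,x)}\tilde g\,dv,\\
J(x)&=\int_0^1e^{-vx}v^{n-2}\,\Phi(\alpha(v),\eta(v,x))\,dv.
\end{align*}
This averaging is a form of the Appell transformation of the heat equation. Clearly $\|m-J\|_\infty\le\sup_\Theta|Eg-\Phi|$. The function $J$ is bounded, and the expansion of $b$ gives $J(x)=J(0)-\kappa\sqrt x+O(x)$ with $\kappa>0$.

By (\ref{lr}), at the parameter $(\sqrt v,\eta(v,x))$ the phase-averaged density of $(S,Z/|Z|)$, relative to $dS$ times the uniform law, is
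\[
e^{-(1-v)x}\,\frac{S^{n-1}e^{-S/v}}{v^n\Gamma(n)}\sum_{j\ge0}\frac{(xSWr)^j}{j!^2},\qquad r=\frac{1-v}v.
\]
Change the variable from $v$ to $r$ and integrate term by term. This gives
\[
m(x)=\frac1{\Gamma(n)}\int_0^\infty s^{n-2}e^{-s}\,E_0\big[\tilde g(\sqrt{2s}\,U)\,e^{-x(1-W)}\big]\,ds.
\]
So $m$ has the form required in Proposition \ref{growth}, with $a=1$ and $L=2\log N$. For $n=2$ its measure is symmetric, by (\ref{c2}). Take $\tau$ from case (b) if $n=2$ and from case (a) if $n\ge3$.

Suppose that $\sqrt\tau\,d_N\to0$ along a subsequence, and choose nearly optimal functions $g$. Proposition \ref{growth} then produces an entire function equal to $-\kappa\sqrt z$ for $z\ge0$, which is impossible. Hence $d_N\ge c\,\tau^{-1/2}$ for large $N$, and the theorem follows.\qed

\end{document}
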